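# On the Minimax Estimator of a Normal Mean Matrix with Bounded Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times q$ matrix of nuclear norm at most $m$ is observed in standard Gaussian noise and estimated under squared Frobenius loss. Let $\delta_{BU}$ be the posterior mean for the uniform prior on the rank-one matrices of norm $m$. Suppose that $\alpha=q/p\le1$ stays bounded away from $0$. We prove that, for each $\varepsilon>0$ and all large $p$, $\delta_{BU}$ is exactly minimax when $m\le(\kappa(\alpha)-\varepsilon)\sqrt p$ and is not minimax when $m\ge(\kappa(\alpha)+\varepsilon)\sqrt p$. The constant $\kappa(\alpha)$ solves an explicit algebraic equation and exceeds the spectral threshold $\alpha^{1/4}$. In contrast with the vector case, minimaxity is lost at matrices of rank two, and not at the origin. A corresponding criterion is obtained for every Schatten ball of exponent less than $2$.

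*AMS subject classifications.* 62C20, 62F15, 62F30, 62H12, 60B20

*Keywords and phrases:* Minimax estimator, least favourable prior, matrix denoising, nuclear norm, spiked model

## 1 Introduction

Let $X$ be a $p\times q$ matrix, $q\le p$, with independent $N(\theta_{ij},1)$ entries. We estimate $\theta$ under the squared Frobenius loss $\|\delta-\theta\|^2$ on the parameter space

$$\Theta_\beta(m)=\Big\{\theta:\ \sum_i t_i^\beta\le m^\beta\Big\},\qquad 0<\beta<2,\quad m>0,$$

where $t_1\ge\dots\ge t_q$ are the singular values of $\theta$. The main case is the nuclear-norm ball, $\beta=1$. Its extreme points are the matrices $muv^\top$ with $u,v$ unit vectors. We write $\delta_{BU}$ for the Bayes estimator when $u$ and $v$ are independent and uniform.

When $q=1$ the parameter space is a Euclidean ball. Casella and Strawderman (1981) and DasGupta (1985) showed that $\delta_{BU}$ is then minimax for small $m$, and Berry (1990) reduced the question to a comparison of the risks at the centre and on the boundary. Marchand and Perron (2002) deduced that $m\le\sqrt p$ suffices, and that the cutoff is asymptotic to $1.15096\sqrt p$. For larger balls, see Barletta and Dytso (2026).

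When $q$ is comparable to $p$, we have the problem of low-rank matrix denoising. A singular value of $\theta$ becomes visible in the spectrum of $X$ once it exceeds $\alpha^{1/4}\sqrt p$, where $\alpha=q/p$ (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). Asymptotically optimal shrinkage rules were found by Shabalin and Nobel (2013) and Gavish and Donoho (2017), and the minimax rule among soft-thresholding rules by Donoho and Gavish (2014). The limiting Bayes risk for rank-one priors is given by Miolane (2017) and Luneau, Macris and Barbier (2020). Pourkamali and Macris (2022) allow a misspecified signal strength. These results do not identify an estimator that is exactly minimax among all estimators, and we know of none that does so at this scale.

Here we show that $\delta_{BU}$ is such an estimator, and we find the radius at which it ceases to be one. Put $\tau=\alpha^{1/4}$ and, for $t\ge\tau$,

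$$y(t)=(1+t^2)\Big(1+\frac{\alpha}{t^2}\Big),\qquad w(t)=\frac{(1-\alpha)^2}{4y(t)},\qquad M(t)=1+\alpha-\frac{\alpha}{t^2}-4w(t).\tag{1}$$

For large $p$, with $q/p$ bounded away from $0$, the cutoff for the nuclear-norm ball is $(\kappa(\alpha)+o(1))\sqrt p$ (Theorem 12). The constant $\kappa(\alpha)$ is the unique solution $c>\tau$ of

$$(c-t)^2+\Big(\sqrt{c^2+w(t)}-\sqrt{t^2+w(t)}\Big)^2=M(c)-M(t),\qquad t=\max(\tau,c/2).\tag{2}$$

For square matrices, $\kappa(1)\approx1.53697$ is the real root of $2c^3-2c^2-c-1$. In the same regime we also (i) give a criterion for all $\beta<2$, (ii) show that just beyond the cutoff every least favourable prior charges matrices of rank at least two, and (iii) obtain the minimax risk below the cutoff.

Exact minimaxity cannot be decided from the limit of the risk, because the risk on the support of the prior must dominate the risk at points arbitrarily close to it. We therefore control derivatives of the risk, uniformly through the spectral transition. Two known ideas are used. The first is the condensation of a spherical model on the leading singular direction (Kosterlitz, Thouless and Jones, 1976; Guionnet and Maïda, 2005; Baik and Lee, 2020), of which Lemmas 3 and 4 are quantitative forms. The second is the second-moment bound for a rotation-averaged likelihood ratio (see Montanari, Reichman and Zeitouni, 2017), which enters in Lemma 9.

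## 2 Preliminaries and Bounds for $\delta_{BU}$

From now on we divide $X$ and $\theta$ by $\sqrt p$. Thus $X=\theta+Z/\sqrt p$ with $Z$ standard Gaussian, and the radius is $c=m/\sqrt p$. We write $\delta_c$ for $\delta_{BU}$ and $R_c(\theta)$ for its risk, which depends only on the singular values of $\theta$. Let $E_t$ denote expectation at $\theta=te_1e_1^\top$, let $r_c(t)=R_c(te_1e_1^\top)$, and let $M_p(t)=r_t(t)$ be the Bayes risk at radius $t$. Since $\delta_t$ is a posterior mean,

$$M_p(t)=t^2-E_t\|\delta_t\|^2,\qquad r_c(t)=M_p(t)+E_t\|\delta_c-\delta_t\|^2.\tag{3}$$

**Lemma 1.** The estimator $\delta_c$ is minimax on $\Theta_\beta(c)$ if and only if $R_c\le M_p(c)$ throughout $\Theta_\beta(c)$. It is then the unique minimax estimator.

**Proof.** A unique Bayes rule whose maximum risk equals its Bayes risk is the unique minimax rule. Conversely, by the minimax theorem, a minimax rule is Bayes for a least favourable prior. The posterior mean determines the logarithmic gradient of the marginal density, and hence the prior. So if $\delta_c$ is minimax, its prior is least favourable and the minimax risk is $M_p(c)$. ∎

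Unless stated otherwise, $\alpha=q/p\in[\alpha_0,1]$ and $c\le\bar c$, with $\alpha_0>0$ and $\bar c$ fixed, and $p$ is large. Constants $C$ and error terms are uniform under these conditions, and may also depend on the constant $C_0$ in Lemmas 3 and 4. An event has *overwhelming probability* if its complement has probability $O(p^{-A})$ for every $A$.

We have $\delta_c=\nabla f_c$, where

$$f_c(X)=\frac1p\log\iint e^{pc\,u^\top Xv}\,du\,dv$$

is convex and invariant under left and right orthogonal transformations. The function $s\mapsto Ef_c(s\theta+Z/\sqrt p)$ is convex and even. Hence $E_\theta\langle\theta,\delta_c\rangle\ge0$, and

$$R_c(\theta)\le\|\theta\|^2+E_\theta\|\delta_c\|^2.\tag{4}$$

The Hessian of $f_c$ has norm at most $pc^2$, and $\delta_c(X)=c\,\delta_1(cX)$. So the first derivatives of $\delta_c$ in $X$ and $c$ are $O(p(1+\|X\|))$. This allows us to differentiate under expectations and to restrict them to events of overwhelming probability.

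Let $x_1>\dots>x_q>0$ be the singular values of $X$, and put $y_i=x_i^2$. By invariance, $\delta_c(X)$ has the singular vectors of $X$, with coefficients $d_i=\partial f_c/\partial x_i$, and its nuclear norm is at most $c$. Let $u_i,v_i$ be the coordinates of $u,v$ in the singular bases of $X$. Expand $\exp(pc\sum x_iu_iv_i)$ and use the moments $\int\prod u_i^{2N_i}du=\prod(1/2)_{N_i}/(p/2)_K$, where $K=\sum N_i$. This gives

$$e^{pf_c(X)}=\sum_{N_1,\dots,N_q\ge0}a_K\prod_i\omega_{N_i}y_i^{N_i},\qquad \omega_j=\frac{(1/2)_j}{j!},\qquad a_k=\frac{(pc/2)^{2k}}{(p/2)_k(q/2)_k}.\tag{5}$$

For fixed $X$, normalize the terms of (5) to a probability law $\mathsf P$ for $N=(N_i)$. Its moments are denoted by $\mathsf E$, $\mathsf{Var}$ and $\mathsf{Cov}$. Put $n_i=2N_i/p$ and $n=\sum n_i$. We shall use

$$\frac{a_{k+1}}{a_k}=\frac{c^2}{(1+2k/p)(\alpha+2k/p)},\qquad \omega_j\sim(\pi j)^{-1/2}.\tag{6}$$

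**Lemma 2.** The following hold for every $c>0$.

(a) We have $d_i=\mathsf En_i/x_i$, and

$$c\,\partial_cd_i=\frac{p\,\mathsf{Cov}(n_i,n)}{x_i},\qquad \partial_{x_j}d_i=\frac{p\,\mathsf{Cov}(n_i,n_j)}{x_ix_j}-1_{\{i=j\}}\frac{d_i}{x_i}.$$

(b) If $y_i\le(1-\eta)y_1$ with $\eta>0$, then $\mathsf EN_i\le\mathsf EN_i^2\le C_\eta y_i/y_1$, where $C_\eta$ depends only on $\eta$.

(c) If $2c^2y_1\le\alpha$, then $\|\delta_c\|^2\le2c^2/p$.

(d) The posterior mean of $|u_iv_i|$ is at most $(px_id_i+1)/q$.

**Proof.** Part (a) follows by differentiating (5).

The $\omega_j$ are the moments of a Beta$(\frac12,\frac12)$ variable, so $\omega_j\omega_l\le\omega_{j+l}$. On $\{N_i=j\}$, the map $(N_1,N_i)\mapsto(N_1+j,0)$ is injective and multiplies each term of (5) by at least $(y_1/y_i)^j$. Thus $\mathsf P(N_i=j)\le(y_i/y_1)^j$, which gives (b).

Shifting $N_i$ by one in (5) gives

$$\mathsf EN_i=y_i\,\mathsf E\big[(N_i+\tfrac12)a_{K+1}/a_K\big]\le(c^2y_i/\alpha)(\mathsf EN_i+\tfrac12).$$

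Under the hypothesis of (c) this yields $d_i\le2c^2x_i/q$, and (c) follows.

Finally, the expansion leading to (5) shows that the posterior means of $u_i^2$ and $v_i^2$ are $\mathsf E\frac{2N_i+1}{p+2K}$ and $\mathsf E\frac{2N_i+1}{q+2K}$. This gives (d). ∎

Let $k_c(y)$ be the larger root of $(1+k)(\alpha+k)=c^2y$. For $y>y_2$ define

$$\hat T(y)=\frac1p\sum_{i\ge2}\frac{y_i}{y-y_i},\qquad \hat V(y)=\frac1p\sum_{i\ge2}\frac1{(y-y_i)^2}.$$

The next lemma needs no gap between the singular values.

**Lemma 3.** Suppose that $y_1\ge\frac12$ and $y_1+1/p\le z\le C_0$. Put $h=\{(1+\hat V(z))/p\}^{1/2}$.

(a) For $0<\eta\le\frac12$,

$$\|\delta_c\|\le\frac{(k_c(z)-\hat T(z))_+}{(1-\eta)^{3/2}x_1}+C_\eta\Big(h+\frac{\log p}{p(z-y_1)}\Big).$$

(b) If $k_c(z)-\hat T(z)\ge Ch$, then

$$f_c(X)=-\frac1{2p}\sum_i\log\Big(1-\frac{y_i}z\Big)+\frac1p\max_k\log(a_kz^k)+O\Big(z-y_1+\frac{\log p}p\Big).$$

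**Proof.** For $y>y_1$, let $\mathsf Q_y$ make the $N_i$ independent, with

$$\mathsf Q_y(N_i=j)=(1-y_i/y)^{1/2}\,\omega_j\,(y_i/y)^j.\tag{7}$$

Then $N_i$ has mean $y_i/\{2(y-y_i)\}$ and variance $yy_i/\{2(y-y_i)^2\}$, both decreasing in $y$. For $y\ge z$, the variable $K-N_1$ has mean $p\hat T(y)/2$ and standard deviation at most $\sigma:=Cph=O(p^{3/2})$.

Take the least $y\ge z$ such that $\frac p2(k_c(y)-\hat T(y))\ge2\sigma$. By (6), $a_ky^k$ is largest at $K^*=\lceil pk_c(y)/2\rceil$. By Chebyshev's inequality, some integer $K_0$ within $2\sigma$ of $p\hat T(y)/2$ satisfies $\mathsf Q_y(K-N_1=K_0)\ge p^{-C}$. With $j=K^*-K_0$, we have

$$0\le j\le\tfrac p2(k_c(z)-\hat T(z))_++4\sigma+1,\qquad \mathsf Q_y(K=K^*)\ge p^{-C}(y_1/y)^j,\tag{8}$$

the last bound being obtained by taking $N_1=j$. Since $d\mathsf P/d\mathsf Q_y$ is proportional to $a_Ky^K$, it is at most $1/\mathsf Q_y(K=K^*)$.

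Put $\lambda=(1-\eta)\log(y/y_1)$ and $\tilde y=ye^{-\lambda}=y_1^{1-\eta}y^\eta$. Then $\lambda\ge(z-y_1)/C$ and $\tilde y-y_i\ge(z-y_i)/C_\eta$. Let $b$ be a unit vector with nonnegative entries. Jensen's inequality and the convexity of cumulant generating functions give

$$\lambda\sum_ib_i\mathsf EN_i\le\log\mathsf Ee^{\lambda\sum b_iN_i}\le j\log\frac y{y_1}+C\log p+\lambda\sum_i\frac{b_iy_i}{2(\tilde y-y_i)}.$$

Therefore

$$\|\mathsf EN\|\le\frac j{1-\eta}+C_\eta\Big(ph+\frac{\log p}{z-y_1}\Big).$$

Use this for the indices with $y_i>(1-\eta)y_1$. For the others, $d_i\le C_\eta/p$ by Lemma 2(b). This proves (a).

Under the hypothesis of (b) we have $y=z$ and $j\le K^*\le Cp$. Also $e^{pf_c}=\prod(1-y_i/z)^{-1/2}\,E_{\mathsf Q_z}[a_Kz^K]$. The last expectation lies between $\mathsf Q_z(K=K^*)\max_ka_kz^k$ and $\max_ka_kz^k$, so (8) gives (b). ∎

When the leading singular value is isolated, we can also estimate derivatives. Define

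$$\Delta=k_c(y_1)-\hat T(y_1),\qquad \hat d(c,x)=\frac{k_c(x^2)-\hat T(x^2)}x,\qquad \mathcal D=c\,\partial_c+\sum_jd_j\,\partial_{x_j}.$$

**Lemma 4.** Suppose that $\frac12\le y_1\le C_0$ and $k_c(y_1)\ge1/C_0$. Suppose also that $\Delta\ge\epsilon/C_0$ and $\hat V(y_1)\le C_0/\epsilon$ for some $\epsilon\in[p^{-3/10},C_0]$. Then

$$d_1=\Delta/x_1+o(\epsilon),\qquad \|\partial_c\delta_c\|^2\le C/\epsilon.$$

If in addition $\Delta\le C_0\epsilon$, then, with $\hat d$ and its derivatives evaluated at $(c,x_1)$,

$$\mathcal D\|\delta_c\|^2=2\hat d\,\big(c\,\partial_c\hat d+\hat d\,\partial_x\hat d\big)+o(1).\tag{9}$$

**Proof.** Let $\mathsf Q$ make $K,N_2,\dots,N_q$ independent, with $\mathsf Q(K=k)\propto a_ky_1^k$ and with $N_i$ distributed as in (7) at $y=y_1$. Set $N_1=K-\sum_{i\ge2}N_i$. Then $d\mathsf P/d\mathsf Q\propto\omega_{N_1}$, where $\omega_j=0$ for $j<0$.

By (6), the law of $K$ is log-concave. Within $O(\sqrt p)$ of its mode, the second difference of its logarithm is $-(4+o(1))/(p\Lambda)$, where

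$$\Lambda=2y_1k_c'(y_1)=c\,\partial_ck_c(y_1).$$

So $\sqrt p\,(n-k_c(y_1))$ is asymptotically $N(0,\Lambda)$ under $\mathsf Q$. Log-concavity gives uniform exponential tails, and hence convergence of all moments.

For $i\ge2$ put $\rho_i=y_i/y_1$. The $l$th cumulant of $N_i$ is $\frac12\sum_{j\ge1}j^{l-1}\rho_i^j\le C_l(1-\rho_i)^{-l}$. For $l\ge2$ we have $\sum_{i\ge2}(1-\rho_i)^{-l}\le(Cp/\epsilon)^{l/2}$. It follows that

$$\|n_1-\Delta\|_{L^l(\mathsf Q)}\le C_l(p\epsilon)^{-1/2}\le C_l'\,p^{-1/20}\Delta\qquad\text{for every }l.$$

The variable $\omega_{N_1}\sqrt{\pi p\Delta/2}$ is at most $C\sqrt p$. It tends uniformly to $1$ on $\{|n_1-\Delta|\le p^{-1/40}\Delta\}$, which has overwhelming $\mathsf Q$-probability. Hence $d\mathsf P/d\mathsf Q\to1$ in $L^2(\mathsf Q)$.

By Cauchy–Schwarz, the first and second moments of the pair $\sqrt{p\epsilon}\,(n_1-\Delta)$, $\sqrt p\,(n-k_c(y_1))$ change by $o(1)$ on passing from $\mathsf Q$ to $\mathsf P$. Thus $\mathsf En_1=\Delta+o(\epsilon)$, and

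$$\begin{aligned}p\,\mathsf{Var}\,n&=\Lambda+o(1),\\ p\,\mathsf{Cov}(n_1,n)&=\Lambda+o(\epsilon^{-1/2}),\\ p\,\mathsf{Var}\,n_1&=\Lambda-2y_1\hat T'(y_1)+o(\epsilon^{-1}).\end{aligned}\tag{10}$$

In the same way, $\mathsf EN_i^2\le C(1-\rho_i)^{-2}$ for $i\ge2$. Using this when $\rho_i>\frac12$, and Lemma 2(b) otherwise, we get

$$\sum_{i\ge2}d_i^2\le\sum_{i\ge2}\frac{\mathsf En_i^2}{y_i}\le\frac C{p\epsilon}.\tag{11}$$

Lemma 2(a) now gives

$$\|c\,\partial_c\delta_c\|^2\le p^2\,\mathsf{Var}\,n\sum_i\frac{\mathsf{Var}\,n_i}{y_i}\le\frac C\epsilon.$$

The hypotheses bound $c$ away from $0$, so the first two claims follow.

Finally, with $L=\sum d_in_i/x_i$, Lemma 2(a) gives

$$\tfrac12\mathcal D\|\delta_c\|^2=p\,\mathsf{Cov}(L,n+L)-\sum_id_i^3/x_i.$$

By (11) and Cauchy–Schwarz, $p\,\mathsf{Var}(L-d_1n_1/x_1)\le C/(p\epsilon^2)=o(1)$. By Lemma 2(b) the ratios $d_i/x_i$ are bounded, so (11) also gives $\sum_{i\ge2}d_i^3/x_i=o(1)$. If $\Delta\le C_0\epsilon$, then $d_1=O(\epsilon)$, and (10) yields

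$$\tfrac12\mathcal D\|\delta_c\|^2=\frac{\hat d\,\Lambda}{x_1}+\hat d^{\,2}\Big(\frac{\Lambda-2y_1\hat T'(y_1)}{y_1}-\frac{\hat d}{x_1}\Big)+o(1).$$

This is (9). ∎

## 3 The Risk Function and a Criterion for Minimaxity

Let $\nu$ be the Marchenko–Pastur law associated with the $p\times p$ matrix $ZZ^\top/p$. Its upper edge is $y(\tau)$, and $y(t)-y(\tau)=(t-\tau^2/t)^2$. With $T(y)=\int x(y-x)^{-1}\nu(dx)$, we have for $t\ge\tau$

$$\int\frac{\nu(dx)}{y(t)-x}=\frac1{1+t^2},\qquad T(y(t))=\frac\alpha{t^2},\qquad k_t(y(t))=t^2.$$

For $t\ge\tau$ define

$$D_c(t)=\frac{(k_c(y(t))-\alpha/t^2)_+}{\sqrt{y(t)}},\qquad D(t)=D_t(t)=\frac{t^2-\alpha/t^2}{\sqrt{y(t)}},\qquad \psi_c=D_c^2-2D_cD.$$

For $t<\tau$, give $y$, $D_c$, $D$ and $\psi_c$ their values at $\tau$, and put $M(t)=t^2$. Direct computation gives $M(t)=t^2-D(t)^2$ for all $t$, and, for $\tau\le t\le c$,

$$t\,\frac d{dt}\sqrt{y(t)}=D(t),\qquad D_c(t)-D(t)=\sqrt{c^2+w(t)}-\sqrt{t^2+w(t)}.\tag{12}$$

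If $c\le\tau$, then $D_c=\psi_c=0$ on $[0,c]$. We use two results from random matrix theory.

**(F1)** (Benaych-Georges and Nadakuditi, 2012.) If $q/p\to\alpha>0$ and $\theta$ has fixed rank and fixed singular values $t_j$, then $y_j\to y(t_j)$ in probability for each fixed $j$. By Weyl's inequality and $t_j\le\|\theta\|/\sqrt j$, this extends to sequences with $\|\theta\|$ bounded and each $t_j$ convergent. For such sequences the spectral distribution of $XX^\top$ tends to $\nu$, by the Hoffman–Wielandt inequality.

**(F2)** (Bloemendal, Erdős, Knowles, Yau and Yin, 2014, Theorems 2.5 and 2.10.) Let $W=ZZ^\top/p$ and $\gamma>0$. With overwhelming probability, $\|W\|_{\rm op}\le y(\tau)+p^{-2/3+\gamma}$. Moreover, uniformly over deterministic unit vectors $e$ and numbers $y$ with $p^{-2/3+\gamma}\le y-y(\tau)\le1/\gamma$, with overwhelming probability

$$\Big|e^\top(y-W)^{-1}e-\int\frac{\nu(dx)}{y-x}\Big|\le p^{-1/2+\gamma}\,(y-y(\tau))^{-1/4}.$$

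We first bound the risk to first order, for signals of any rank.

**Lemma 5.** Let $q/p\to\alpha>0$, $c_p\to c>0$, $\|\theta_p\|\le c_p$ and $t_1(\theta_p)\to t$. Then

$$\limsup\big\{R_{c_p}(\theta_p)-\|\theta_p\|^2\big\}\le\psi_c(t).$$

The difference converges to $\psi_c(t)$ if $c\le\tau$, or if $t>\max\{\tau,\limsup t_2(\theta_p)\}$. In particular, $M_p(c_p)\to M(c)$.

**Proof.** Apply (F1) and Lemma 3(a) with a fixed $z>y(t)$, and then let $z\downarrow y(t)$ and $\eta\downarrow0$. This gives $\|\delta_{c_p}\|\le D_c(t)+o_P(1)$. The estimator is bounded, so this settles the case $c\le\tau$. By (4) it also settles the case $t\le\tau$.

Let $t>\tau$. Then $c>\tau$, and $k_c>T$ on $[y(\tau),\infty)$. Put $\Phi_p(s)=Ef_{c_p}(s\theta_p+Z/\sqrt p)$. In Lemma 3(b), the first term tends to $-\frac12\int\log(1-x/z)\,\nu(dx)$, whose derivative in $z$ is $-T(z)/(2z)$. The second term does not depend on $X$, and has derivative $k_c(z)/(2z)+o(1)$ almost everywhere. Letting $z\downarrow y(st)$, and recalling that $f_c$ is $c$-Lipschitz, we obtain for $s$ near $1$

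$$\Phi_p(s)-\Phi_p(1)\longrightarrow\int_{y(t)}^{y(st)}\frac{k_c(z)-T(z)}{2z}\,dz.$$

The $\Phi_p$ are convex, so their derivatives converge too. By (12),

$$E\langle\theta_p,\delta_{c_p}\rangle=\Phi_p'(1)\to D_c(t)D(t).$$

This proves the upper bound. If $\limsup t_2<t$, then by (F1) Lemma 4 applies with $\epsilon$ constant. It gives $d_1\to D_c(t)$ in probability, and hence the matching lower bound. ∎

The next four lemmas concern the risk near the support of the prior.

**Lemma 6.** Let $\theta=te_1e_1^\top$ and $0\le t\le c\le\bar c$. With overwhelming probability:

(a) $x_1\le C$ and $\|\delta_c\|\le Cc\max(c-\tau,p^{-3/10})$;

(b) if $\epsilon=t-\tau\ge p^{-3/10}$, then the hypotheses of Lemma 4 hold for a suitable $C_0$, with $\Delta\le C_0\epsilon$ in the case $c=t$.

**Proof.** Write $XX^\top=W+\xi\xi^\top$, where $\xi$ is the first column of $X$. Then $\xi$ is independent of $W$, and $\|\xi\|^2=1+t^2+O(p^{-1/3})$ with overwhelming probability. In particular $y_1\ge\frac12$.

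Let $\frac14p^{-3/10}\le s-\tau\le C$. By (F2), with overwhelming probability $y(s)-\|W\|_{\rm op}\ge(s-\tau)^2/C$, and

$$\frac1p\operatorname{tr}(y(s)-W)^{-1}=\frac1{1+s^2}+O(p^{-1/3}),\qquad \xi^\top(y(s)-W)^{-1}\xi=\frac{1+t^2}{1+s^2}+O(p^{-1/3}).\tag{13}$$

(The use of $q-1$ columns in place of $q$ changes the integral in (F2) by only $O(p^{-7/10})$.) The eigenvalues of $W$ interlace the $y_i$. So for $s-\tau\ge\frac12p^{-3/10}$,

$$\hat T(y(s))=\alpha/s^2+O(p^{-1/3}),\qquad \hat V(y(s))\le C/(s-\tau).\tag{14}$$

For the second bound, convexity shows that $p^{-1}\operatorname{tr}(y(s)-W)^{-2}$ is at most the absolute difference quotient of $p^{-1}\operatorname{tr}(y-W)^{-1}$ between $y(\frac{s+\tau}2)$ and $y(s)$, and (13) applies at both points.

For $y>\|W\|_{\rm op}$, we have $y_1<y$ if and only if $\xi^\top(y-W)^{-1}\xi<1$. In case (b), (13) therefore places $y_1$ between $y(t-Cp^{-1/3})$ and $y(t+Cp^{-1/3})$. By (14) and monotonicity,

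$$\hat V(y_1)\le C/\epsilon,\qquad \hat T(y_1)=\alpha/t^2+O(p^{-1/3}),\qquad k_c(y_1)\ge k_t(y_1)=t^2+O(p^{-1/3}).$$

Since $t^2-\alpha/t^2\asymp\epsilon$, this proves (b).

For (a), put $\epsilon=\max(c-\tau,p^{-3/10})$. By (13), $y_1\le y(\tau+2\epsilon)$. Take $s=\tau+3\epsilon$ and $z=y(s)$. Then $z-y_1\ge\epsilon^2/C$ and $\hat V(z)\le C/\epsilon$, while

$$k_c(z)-\hat T(z)\le s^2-\alpha/s^2+Cp^{-1/3}\le C\epsilon.$$

As $p\epsilon^3\ge p^{1/10}$, Lemma 3(a) gives $\|\delta_c\|\le C\epsilon$. This suffices if $2c^2y_1>\alpha$, because $c$ is then bounded below. Otherwise apply Lemma 2(c). ∎

**Lemma 7.** Uniformly for $\tau+p^{-3/10}\le t\le\bar c$, we have $M_p'(t)=M'(t)+o(1)\ge1/C$.

**Proof.** Let $H$ be a smooth invariant function of $X$ with bounded gradient. Then $t\,\partial_tE_tH=E_t\langle\nabla H,\theta\rangle$. Averaging over the prior of radius $t$ and conditioning on $X$ replaces $\theta$ by $\delta_t$. By (3), therefore,

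$$tM_p'(t)=2t^2-E_t\big[\mathcal D\|\delta_c\|^2\big]_{c=t}.$$

By Lemma 6(b), (9) holds with overwhelming probability, with $\epsilon=t-\tau$. Its main term is $O(\epsilon)$, since $\hat d=O(\epsilon)$, $\partial_c\hat d=O(1)$ and $\partial_x\hat d=O(1/\epsilon)$.

It is enough to consider sequences along which $\alpha$ and $t$ converge. If $\epsilon\to0$, both $M_p'(t)$ and $M'(t)$ equal $2t+o(1)$. Otherwise (F1) shows that $\hat d$ and its first derivatives converge in probability to those of $d(c,x)=(k_c(x^2)-T(x^2))/x$ at $(t,\sqrt{y(t)})$. Now $D(t)=d(t,\sqrt{y(t)})$, so by (12) the main term of (9) tends to $2tD(t)D'(t)$. Thus $M_p'=M'+o(1)$. Finally, $M'(t)\ge2\alpha/t^3$ by (1). ∎

**Lemma 8.** There exist $\eta_0,b_0>0$ such that, for all large $p$ and all $0<c\le\bar c$,

$$r_c(t)\le M_p(c)-b_0\,c\,(c-t)\qquad\text{whenever }(1-\eta_0)c\le t\le c.$$

**Proof.** We take $\eta_0\le\frac12$ and distinguish three cases.

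*Case 1: $c\le\tau+2p^{-3/10}$.* Let $\delta_{11}$ be the $(1,1)$ entry of $\delta_c$, and put

$$G=\|\delta_c\|^2-2t\,\delta_{11},\qquad\text{so that}\qquad r_c(t)=t^2+E_tG,\quad |G|\le3c^2.\tag{15}$$

By invariance, $E_t|\delta_{11}|$ is the mean of $|u^\top\delta_c(X)v|$ when $X=tuv^\top+Z/\sqrt p$ with $u,v$ uniform. By Lemma 2(d) at radius $t$, the conditional mean of this quantity given $X$ is at most $\alpha^{-1}(x_1\|\delta_c\|\,\|\delta_t\|+c/p)$. Lemma 6(a) then gives

$$E_t|\delta_{11}|\le Cc\,p^{-3/5},\qquad E_t|G|\le Cc^2p^{-3/5}.$$

Differentiating the Gaussian density,

$$r_c'(t)=2t-2E_t\delta_{11}+\sqrt p\,E_t[Z_{11}G].$$

Splitting at $|Z_{11}|=\log p$ shows that the last term is $O(c^2p^{-1/10}\log p)$. Hence $r_c'(t)=2t+o(c)\ge c/2$ on $[c/2,c]$.

In the other two cases, $\epsilon=c-\tau>2p^{-3/10}$. By Lemma 6(a), $E_t\|\delta_c\|^2\le C_1c^2\epsilon^2$ for all $t\le c$.

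*Case 2: $c-t\ge4C_1c\epsilon^2$.* By (3) and (4),

$$M_p(c)-r_c(t)\ge c^2-t^2-2C_1c^2\epsilon^2\ge c(c-t)/2.$$

*Case 3: $c-t<4C_1c\epsilon^2$.* We also have $c-t\le\eta_0c$. The geometric mean of these two bounds gives $c-t\le C\sqrt{\eta_0}\,\epsilon$, which is at most $\epsilon/2$ for small $\eta_0$. Lemmas 6(b) and 4 give $E_t\|\delta_c-\delta_t\|^2\le C(c-t)^2/\epsilon$. By (3) and Lemma 7,

$$M_p(c)-r_c(t)\ge\big(C^{-1}-C\sqrt{\eta_0}\big)(c-t).$$

A small enough $\eta_0$ completes the proof. ∎

**Lemma 9.** If $t_1=t_1(\theta)\le c$, then $R_c(\theta)\le r_c(t_1)+C\sum_{i\ge2}t_i^2$.

**Proof.** Take $\theta=\operatorname{diag}(t,A)$, where $t=t_1$ and $A$ is diagonal with entries $t_2,\dots,t_q$. The function $s\mapsto Ef_c(\operatorname{diag}(t,sA)+Z/\sqrt p)$ is convex and even, so $E_\theta\langle\operatorname{diag}(0,A),\delta_c\rangle\ge0$. With $G$ as in (15), it follows that

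$$R_c(\theta)\le t^2+\|A\|^2+E_\theta G.$$

It remains to show that $E_\theta G-E_tG\le C\|A\|^2$. Since $G$ is bounded, we may assume that $\|A\|$ is small.

The function $G$ is invariant under orthogonal transformations of the last $p-1$ rows and the last $q-1$ columns. So $A$ may be replaced by $UAV^\top$, with $U,V$ independent Haar matrices. Let $\ell$ be the likelihood ratio of this mixture against $A=0$. Then

$$|E_\theta G-E_tG|\le3c^2(E_t\ell^2-1)^{1/2},\qquad E_t\ell^2=E\exp\Big(p\sum_{i,j\ge2}t_it_jU_{ij}V_{ij}\Big).$$

A Haar matrix $U$ of order $l$ is the polar factor of a standard Gaussian matrix $Y$, and $E[Y\mid U]=\mu_lU$ with $\mu_l=l^{-1}E\operatorname{tr}|Y|$. Hölder's inequality, together with $E\operatorname{tr}|Y|^2=l^2$ and $E\operatorname{tr}|Y|^4\le3l^3$, gives $\mu_l^2\ge l/3$. By Jensen's inequality we may replace $U$ and $V$ by these rescaled Gaussian matrices. With $\gamma=9p^2/\{(p-1)(q-1)\}\le C$, we obtain

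$$E_t\ell^2\le\prod_{i,j\ge2}(1-\gamma t_i^2t_j^2)^{-1/2}\le(1-\gamma\|A\|^4)^{-1/2}\le1+C\|A\|^4.\qquad∎$$

Let $S_c(t)$ be the largest value of $\sum t_i^2$ subject to $t=t_1\ge t_2\ge\dots\ge0$ and $\sum t_i^\beta\le c^\beta$. Thus $S_c(0)=0$ and, for $0<t\le c$,

$$S_c(t)=jt^2+(c^\beta-jt^\beta)^{2/\beta},\qquad j=\lfloor(c/t)^\beta\rfloor.$$

This function is continuous, increasing in $t$, and at most $c^\beta t^{2-\beta}$.

**Theorem 10.** Let $0<\beta<2$. Let $p\to\infty$ with $q/p\to\alpha\in(0,1]$ and $m/\sqrt p\to c\in[0,\infty)$.

(a) If $S_c(t)+\psi_c(t)<M(c)$ for all $t\in[0,c)$, then $\delta_{BU}$ is the unique minimax estimator on $\Theta_\beta(m)$ for all large $p$.

(b) If $S_c(t)+\psi_c(t)>M(c)$ for some $t\in[0,c)$, then $\delta_{BU}$ fails to be minimax for all large $p$.

(c) There is $\epsilon_0=\epsilon_0(\alpha,\beta)>0$ such that the condition in (a) holds whenever $c\le\tau+\epsilon_0$.

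**Proof.** Write $c_p=m/\sqrt p$, and apply Lemma 1.

(a) Let $\theta\in\Theta_\beta(c_p)$ have $t_1=(1-\eta)c_p$. Then $\sum_{i\ge2}t_i^2\le c_p^2(2\eta)^{2/\beta}$. For $\eta\le\eta_0$, Lemmas 8 and 9 give

$$R_{c_p}(\theta)\le M_p(c_p)-c_p^2\big(b_0\eta-C(2\eta)^{2/\beta}\big).$$

Since $\beta<2$, this is at most $M_p(c_p)$ for all $\eta\in[0,\eta_1]$, where $\eta_1>0$ does not depend on $p$.

Suppose now that $R_{c_p}(\theta_p)>M_p(c_p)$ along a subsequence, necessarily with $t_1(\theta_p)\le(1-\eta_1)c_p$. If $c>0$, we may assume that $t_1(\theta_p)\to t<c$. Lemma 5 then gives $S_c(t)+\psi_c(t)\ge M(c)$, a contradiction. If $c=0$, Lemma 2(c) gives $E_\theta\|\delta_{c_p}\|^2=o(c_p^2)$ uniformly on the parameter space. Since $\|\theta_p\|^2\le(1-\eta_1)^{2-\beta}c_p^2$, this contradicts (3) and (4).

(b) Necessarily $c>\tau$. Since $S_c$ increases and $\psi_c$ is constant on $[0,\tau]$, continuity allows us to take $\tau<t<c$. Choose the singular values that attain $S_c(t)$, and reduce all but the first slightly. The resulting matrix lies in $\Theta_\beta(c_p)$ for large $p$. By Lemma 5, its risk tends to a limit greater than $M(c)=\lim M_p(c_p)$.

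(c) We have $c^2-S_c(t)\ge\min(1,2-\beta)\,c(c-t)$, which settles the case $c\le\tau$. For $c=\tau+\epsilon$, (12) gives $0\le D_c(t)-D(t)\le c-\max(t,\tau)$. Also, $D$ is Lipschitz and $D(\tau)=0$. Hence

$$\psi_c(t)+c^2-M(c)=(D_c(t)-D(t))^2+D(c)^2-D(t)^2\le C\epsilon(c-t),$$

and the condition holds for small $\epsilon$. ∎

## 4 The Limiting Cutoff and Implications for the Minimax Risk

We now take $\beta=1$ and determine when the condition of Theorem 10 holds.

**Lemma 11.** For $\alpha\in(0,1]$, equation (2) has a unique solution $\kappa(\alpha)>\tau$, and it is continuous in $\alpha$. For $\beta=1$, the condition of Theorem 10(a) holds if $c<\kappa(\alpha)$, and that of Theorem 10(b) holds if $c>\kappa(\alpha)$.

**Proof.** We may assume that $c>\tau$. For $\tau\le t<c$ put

$$s=t^2,\quad r=\frac ct,\quad b=\frac\alpha{s^2}\le1,\quad \mu=\frac b{r^2},\quad \zeta=\frac{1-\alpha}{1+\alpha+2s},\quad P=\frac{(1-\alpha)^2}{y(t)y(c)}.$$

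From (1),

$$\lambda^2:=\frac{c^2+w(t)}{t^2+w(t)}=1+(r^2-1)(1-\zeta^2),\qquad \sigma:=\frac{M(c)-M(t)}{c^2-t^2}=\mu+(1-\mu)P.$$

In particular $1<\lambda\le r$. Let $\phi(x)=(x-1)/(x+1)$ and $t_0=\max(\tau,c/2)$. For $t\ge t_0$ we have $S_c(t)=t^2+(c-t)^2$, so (12) gives

$$S_c(t)+\psi_c(t)-M(c)=(c^2-t^2)\,\Gamma(c,t),\qquad \Gamma=\phi(r)+\phi(\lambda)-\sigma.$$

Equation (2) says that $\Gamma(c,t_0)=0$. As $c$ increases with $t=t_0$, the quantities $r$ and $\lambda$ do not decrease, $P$ does not increase, and $\mu$ decreases strictly. So $\Gamma(c,t_0)$ increases strictly, from $-1$ to $2/3$. This gives the existence, uniqueness and continuity of $\kappa$, and the assertion for $c>\kappa$.

Let $c<\kappa$, so that $\Gamma(c,t_0)<0$. We must show that $S_c+\psi_c<M(c)$ on each side of $t_0$.

*The range $t_0\le t<c$.* Put $\chi=(1-b)s/y(t)\le1$ and $\Psi(x)=x\phi'(x)=2x/(x+1)^2$. The function $\Psi$ decreases for $x\ge1$. Since $ty'(t)=2\chi y(t)$, differentiation gives

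$$-t\,\partial_t\Gamma=\Psi(r)+\Psi(\lambda)(1-\zeta^2)-\frac{2\phi(\lambda)}\lambda\chi\zeta^2-2\mu(1-P)-2(1-\mu)P\chi.\tag{16}$$

Moreover,

$$\chi\zeta^2\le\frac{(1-b)s}{(1+2s)^2}\le\frac{1-b}8,\qquad P\chi\le\frac{(1-b)s}{(1+s)^3}\le\frac{4(1-b)}{27}.$$

If $\frac32\le r\le2$, then (16) is at least

$$\Psi(r)(2-\zeta^2)-b\,\frac{2(1-P)}{r^2}-(1-b)\Big(\frac1{12}+\frac8{27}\Big).$$

The first term is at least $\frac49>\frac1{12}+\frac8{27}$. It also exceeds $2(1-P)/r^2$. Indeed, $y(t)\le1+\alpha+2s$ and $y(c)\le\frac{17}8(1+\alpha+2s)$ give $P\ge\frac8{17}\zeta^2$, and so

$$\frac{1-P}{2-\zeta^2}\le\frac9{17}<\frac{27}{50}\le\frac{r^3}{(r+1)^2}.$$

Thus $\Gamma$ decreases in $t$ in this range.

If $1<r\le\frac32$, use $\Psi(\lambda)(1-\zeta^2)=2\lambda\phi(\lambda)/(r^2-1)$, and note that the last two terms of (16) add up to at least $-2\sigma$. This gives

$$-t\,\partial_t\Gamma-2\Gamma\ge\{\Psi(r)-2\phi(r)\}+\phi(\lambda)(1.6\lambda-2.25).$$

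The first part is at least $0.08$. Since $\phi(\lambda)\le(\lambda-1)/2$, the second is at least $-0.65^2/12.8>-0.04$. Thus $t^2\Gamma$ decreases in this range. The two cases together give $\Gamma<0$ on $[t_0,c)$.

*The range $t<t_0$.* On $[0,\tau]$ the function $S_c+\psi_c$ increases. So only $\tau\le t\le c/2$ remains.

We first show that $c^2<4/5$ when this range is nonempty. Otherwise, at $t=c/2$ we would have $s\ge\frac15$. Then $\zeta\le\frac57$ and $\lambda\ge\frac{11}7$, so $\phi(2)+\phi(\lambda)\ge\frac59$. Also $\mu\le\frac14$ and

$$y(t)y(c)\ge(1+s)(1+4s)(1+5s\mu)\ge2(1+\mu).$$

Hence $\sigma\le\mu+\frac{1-\mu}{2(1+\mu)}\le\frac{11}{20}<\frac59$, contradicting $\Gamma(c,t_0)<0$.

Now let $\tau\le t\le c/2$. Since $\alpha\le s^2$, we have $\zeta\ge\frac{1-s}{1+s}$ and

$$\frac{M'(t)}{2t}=\frac\alpha{s^2}-\frac{\alpha(1-\alpha)}{(\alpha+s)^2}+\frac{1-\alpha}{(1+s)^2}\ge\frac{1-s}{1+s}.$$

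Write $\psi_c=(D_c-D)^2-t^2+M$, and use (12) and the fact that $w$ is nonincreasing. Then

$$-\psi_c'(t)\le2t\lambda-M'(t)\le\frac{2t}{1+s}\Big\{\sqrt{(1-s)^2+4c^2}-(1-s)\Big\}.$$

Both factors on the right increase with $t$. At $t=c/2$ the square root equals $\sqrt{1+14s+s^2}$, which is less than $2$ because $s<\frac15$. Therefore $-\psi_c'\le c$, and

$$S_c(t)+\psi_c(t)\le ct+\psi_c(t)\le c^2/2+\psi_c(c/2)<M(c).\qquad∎$$

**Theorem 12.** For every $\alpha_0\in(0,1]$ and $\varepsilon>0$, there is $p_0$ such that the following holds whenever $p\ge p_0$ and $\alpha_0p\le q\le p$. On the nuclear-norm ball $\Theta_1(m)$:

(a) $\delta_{BU}$ is the unique minimax estimator for every $0<m\le(\kappa(q/p)-\varepsilon)\sqrt p$;

(b) $\delta_{BU}$ is not minimax for any $m\ge(\kappa(q/p)+\varepsilon)\sqrt p$.

**Proof.** Otherwise there is a sequence of counterexamples with $p\to\infty$, $q/p\to\alpha$ and $c_p=m/\sqrt p\to c\in[0,\infty]$. Theorem 10 and Lemma 11 exclude finite $c$. So let $c_p\to\infty$.

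When $\theta$ has rank one, the best rank-one approximation of $X$ has squared error at most $8\|Z\|_{\rm op}^2/p$. Hence $M_p(c_p)$ is bounded by an absolute constant.

Take $\theta=2e_1e_1^\top$ and fix $c_1\ge2$. By (F1), $y_1\to y(2)$, and $y_2/y_1\le\frac23$ with probability tending to one. By Lemma 2(a), $\mathsf En$ increases with the radius. Lemma 4 at radius $c_1$ therefore gives $\mathsf En\ge k_{c_1}(y(2))-1$ at radius $c_p$, with probability tending to one. By Lemma 2(b), $\sum_{i\ge2}\mathsf En_i$ is then bounded by an absolute constant. As $c_1$ is arbitrary, $d_1\to\infty$ in probability. So $R_{c_p}(\theta)\to\infty$, and Lemma 1 shows that $\delta_{BU}$ is not minimax. ∎

Numerical solution of (2) gives the following values.

| $\alpha$ | 1 | 1/2 | 1/4 | 1/10 | 1/100 |
|---|---|---|---|---|---|
| spectral threshold $\tau$ | 1.00 | 0.84 | 0.71 | 0.56 | 0.32 |
| cutoff $\kappa(\alpha)$ | 1.54 | 1.31 | 1.13 | 0.97 | 0.79 |

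The proof of Lemma 11 locates the loss of minimaxity near the rank-two matrices with singular values $t_0$ and $\kappa-t_0$. For square matrices these are $1$ and approximately $0.537$, so the larger one lies exactly at the spectral threshold. The next result shows that Berry's comparison of centre and boundary does not suffice for matrices.

**Corollary 13.** For each $\alpha\in(0,1]$ there is $\kappa'>\kappa(\alpha)$ with the following property. If $q/p\to\alpha$ and $m/\sqrt p\to c\in(\kappa(\alpha),\kappa')$, then for all large $p$:

(a) the risk of $\delta_{BU}$ is at most its Bayes risk at every $\theta\in\Theta_1(m)$ of rank at most one, including $\theta=0$;

(b) every least favourable prior on $\Theta_1(m)$ gives positive mass to the matrices of rank at least two.

**Proof.** By Lemma 11 and continuity, $S_\kappa+\psi_\kappa\le M(\kappa)$ on $[0,\kappa]$. Now $S_\kappa(t)>t^2$ on $(0,\kappa)$, and $\psi_\kappa(0)=\psi_\kappa(\tau)$. Hence $t^2+\psi_c(t)<M(c)$ on $[0,(1-\eta_0)c]$ when $c=\kappa$. By compactness this persists for slightly larger $c$. Lemmas 5 and 8 then give (a).

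If a least favourable prior were carried by matrices of rank at most one, (a) would show that the minimax risk equals the Bayes risk of $\delta_{BU}$. A minimax estimator would then be Bayes for the prior of $\delta_{BU}$, and so equal to $\delta_{BU}$. This contradicts Theorem 12(b). ∎

**Remark 14 (The minimax risk).** Under the conditions of Theorem 12(a), the minimax risk in the original units is exactly $pM_p(m/\sqrt p)$. If $q/p\to\alpha>0$ and $m/\sqrt p\to c\in(0,\kappa(\alpha))$, Lemma 5 shows that its ratio to $m^2$ tends to

$$\frac{M(c)}{c^2}=1-\frac{(c^4-\alpha)_+^2}{c^4(1+c^2)(\alpha+c^2)}.$$

As $\alpha\to0$, this expression tends to the value $1/(1+c^2)$ found by Marchand and Perron (2002). Likewise, the centre-against-boundary equation $\psi_c(0)=M(c)$ reduces to their equation $c^6-c^2-1=0$. The theorems above do not cover sequences with $q/p\to0$, do not give an explicit $p_0$, and leave undecided a window of width $o(\sqrt p)$ around the cutoff.
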